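# Smoothing with memory: a dimension-free reduction of Lipschitz programs to smooth programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for nonsmooth, nonconvex programs assume that gradient consistent smoothing functions can be evaluated. For a Lipschitz function given by a first-order oracle, known lower bounds show that smoothing point by point pays for the dimension, either in cost or in curvature. We show that this price disappears when the smoothing function is built along the iterates.

For any 1-Lipschitz function on $\mathbb R^n$, we give a randomized procedure with memory that answers adaptive requests for values and gradients. With high probability, its first $t$ answers are exactly those of a smooth function within $\varepsilon\delta$ of the given one. The gradient of this function is everywhere within $\varepsilon$ of the Goldstein $\delta$-subdifferential. It has Lipschitz constant $O(\log(2t)/(\varepsilon\delta))$, which is optimal up to the logarithm. The number of oracle calls is polynomial in $t$ and $1/\varepsilon$, and neither bound involves $n$.

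Polynomial worst-case bounds for deterministic first-order methods therefore transfer from smooth to Lipschitz problems with no loss in the dimension. We apply this to a smoothing augmented Lagrangian method for globally Lipschitz programs whose objective is bounded below.

**Key words.** Smoothing function, gradient consistency, Goldstein subdifferential, oracle complexity, augmented Lagrangian method.

## 1 Introduction

We study the program

$$
\text{(P)}\qquad \min\ \varphi_0(x)\quad\text{s.t.}\quad \varphi_i(x)\le0\ \ (1\le i\le p),\qquad \varphi_i(x)=0\ \ (p<i\le q).
$$

Each $\varphi_i:\mathbb R^n\to\mathbb R$ is globally Lipschitz with a known constant, which we scale to 1. It is available only through an oracle that returns its value, and its gradient wherever the gradient exists.

Xu, Ye and Zhang [23] solve (P) by applying the augmented Lagrangian method to smooth approximations of the $\varphi_i$. Like other smoothing methods [5], theirs takes as input approximations with the gradient consistency property: limits of their gradients must be Clarke subgradients. There are three standard ways to obtain such approximations.

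The first is to smooth each kink in a formula. This requires a qualification condition [4]. For example, replacing $|s|$ by $\sqrt{s^2+\nu^2}$ in $x+3(|2x|-2|x|)\equiv x$ creates a stationary point in $(-\nu/2,0)$ for every $\nu>0$. The second is convolution at radius $\delta$, which is always gradient consistent [21, Theorem 9.67]. However, it is an $n$-dimensional integral, and its curvature (the Lipschitz constant of its gradient) is of order $\sqrt n/\delta$ [10]. The third is Lasry–Lions regularization [17]. Its curvature is $O(1/\delta)$, but evaluating it requires global optimization.

Kornowski and Shamir [16] proved that this trade-off is unavoidable for procedures that treat each point separately. Suppose such a procedure is translation invariant on constant functions, makes polynomially many oracle calls within distance $\delta$, and returns polynomially bounded estimates. Then its curvature is at least of order $\sqrt n/\delta$, up to logarithms. Jordan et al. [13] ruled out deterministic smoothing that preserves approximate stationarity at dimension-free cost. The deterministic cost is now known to be exponential in $n$ [15]; see also [9]. Dimension-free algorithms for Lipschitz problems do exist [7, 8, 12, 25], but they are designed individually and do not let one reuse a given smooth method.

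Our starting point is a feature of [23]: its weak constraint qualification examines the smoothing functions only along the iterates. We apply the same viewpoint to their construction. A method never sees a whole function, so it is enough to give it answers that some good smoothing function could have given. This leads to three results.

- A randomized procedure with memory can supply such answers, with gradient consistency, at dimension-free cost and curvature (Theorem 3.1). By [16] and [13], neither memory nor randomness can be dropped.
- If gradient consistency is not required, a deterministic procedure needs just one function value per request to reach error $\eta$ and curvature $17/\eta$ (Theorem 3.2).
- Polynomial bounds for deterministic smooth methods transfer to Lipschitz problems (Corollary 3.1). For the augmented Lagrangian method, this gives stationarity of accumulation points under the weak constraint qualification of [23]. Under a uniform constraint qualification it gives a dimension-free complexity bound that allows equality constraints (Section 4).

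The closest earlier idea that we know is due to Kerger, Molinaro, Jiang and Basu [14]. They correct inexact answers for a convex function online, so that the answers fit a nearby convex function. We also use several known tools:

- The envelopes in Section 2 are those of [3, 17]. The extremal interpolants are versions of those in [19, 22], with a constraint on the gradient.
- Sampling gradients along a segment comes from [8, 25].
- The partition of unity is modelled on [2, 18].

The new difficulty is that each answer restricts all later ones, so errors could build up indefinitely. We prevent this by attaching a probability measure to each answer (Lemma 3.1).

We count only oracle calls. The procedure also draws samples and solves explicit convex programs, and we assume that both are done exactly. Our exponents are large, and we do not improve the best rates of the specially designed algorithms.

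Section 2 develops the interpolation tools, Section 3 presents and analyses the procedure, and Section 4 contains the applications.

Throughout, $B$ is the closed Euclidean unit ball and $C$ denotes absolute constants. For a compact convex set $K$, we write $\sigma_K$ for its support function and $\Pi_K$ for the projection onto it. For a random vector $Z$, we put $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

## 2 Smoothing functions and interpolation

Let $\partial\varphi$ be the Clarke generalized gradient [6]. The Goldstein subdifferential [11] is

$$\partial_\delta\varphi(x)=\operatorname{co}\bigcup_{\|y-x\|\le\delta}\partial\varphi(y).$$

**Definition 2.1** A differentiable function $F$ is a *$(\delta,\varepsilon,M)$-smoothing* of $\varphi$ if $\nabla F$ is $M$-Lipschitz and, for every $x\in\mathbb R^n$,

$$|F(x)-\varphi(x)|\le\varepsilon\delta,\qquad \nabla F(x)\in\partial_\delta\varphi(x)+\varepsilon B.$$

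Let $F_k$ be $(\delta_k,\varepsilon_k,M_k)$-smoothings with $\delta_k,\varepsilon_k\to0$, and let $x_k\to x$. Then $F_k(x_k)\to\varphi(x)$, and $\{\nabla F_k(x_k)\}$ is bounded. Its limit points lie in $\partial\varphi(x)$, because $\partial\varphi$ is upper semicontinuous with compact convex values. Thus $\{F_k\}$ is gradient consistent in the sense of [5, 23].

**Definition 2.2** A *smoother with memory* receives queries $x_1,x_2,\dots$ and returns an answer $(b_t,v_t)\in\mathbb R\times\mathbb R^n$ before it sees $x_{t+1}$. A function $F$ *fits* the first $t$ answers if $F(x_s)=b_s$ and $\nabla F(x_s)=v_s$ for all $s\le t$.

In the rest of this section, $K\subseteq2B$ is nonempty, compact and convex. Let $\mathcal C(K)$ be the convex class of differentiable functions whose gradient is 1-Lipschitz and takes values in $K$. Call $\psi$ *$K$-Lipschitz* if $\psi(y)-\psi(z)\le\sigma_K(y-z)$ for all $y,z$. For differentiable $\psi$, this means $\nabla\psi\in K$ everywhere. For $K$-Lipschitz $\psi$, define

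$$S\psi(y)=\max_z\{\psi(z)-\tfrac14\|y-z\|^2\},\qquad \Lambda\psi(x)=\min_y\{S\psi(y)+\tfrac12\|x-y\|^2\}.$$

**Lemma 2.1** *Let $\psi$ be $K$-Lipschitz.*

*(i) $\Lambda\psi\in\mathcal C(K)$.*

*(ii) $\psi(z)-\frac12\|x-z\|^2\le\Lambda\psi(x)\le S\psi(x)\le\psi(x)+4$ for all $x,z$.*

*(iii) The function minimized in $\Lambda\psi(x)$ is $\frac12$-strongly convex. Its minimizer $y$ satisfies*

$$\nabla\Lambda\psi(x)=x-y\in\operatorname{co}\{(z-y)/2:\ z\text{ attains }S\psi(y)\}.$$

*(iv) If $\psi$ is 1-Lipschitz, then $\nabla\Lambda\psi(x)\in\partial_3\psi(x)$.*

**Proof.** The function $S\psi+\frac14\|\cdot\|^2$ is a maximum of affine functions. Hence

$$\Lambda\psi(x)+\tfrac12\|x\|^2=\min_y\{S\psi(y)+\tfrac14\|y\|^2+\|x-y/2\|^2\}$$

is convex. Also $\Lambda\psi-\frac12\|\cdot\|^2$ is concave, being a minimum of affine functions. So $\Lambda\psi$ has a 1-Lipschitz gradient. The $K$-Lipschitz property survives translation, addition of constants, suprema and infima. This proves (i).

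The first inequality of (ii) follows from $\frac14\|y-z\|^2\le\frac12\|x-y\|^2+\frac12\|x-z\|^2$. For the second, take $y=x$. The third follows from $2s-s^2/4\le4$.

The convexity of $S\psi+\frac14\|\cdot\|^2$ gives the strong convexity in (iii). The paraboloid $S\psi(y)+\frac12\|\cdot-y\|^2$ touches $\Lambda\psi$ from above at $x$, so $\nabla\Lambda\psi(x)=x-y$. The inclusion is the optimality condition for $y$, combined with the subdifferential formula for a maximum.

In (iv), each maximizer $z$ satisfies $(z-y)/2\in\partial\psi(z)\subseteq B$. Hence $\|z-y\|\le2$ and $\|x-y\|\le1$, and (iii) applies. ∎

Given finitely many answers, put

$$z_s=x_s+v_s,\qquad a_s=b_s+\tfrac12\|v_s\|^2,\qquad \psi_K(z)=\max_s\{a_s-\sigma_K(z_s-z)\}.$$

The function $\psi_K$ is $K$-Lipschitz. The paraboloid $P_s(x)=a_s-\frac12\|x-z_s\|^2$ has value $b_s$ and gradient $v_s$ at $x_s$. It lies below every function in $\mathcal C(K)$ that fits the answers.

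**Lemma 2.2** *If $u\in\mathcal C(K)$ fits the answers, then*

$$S\psi_K(x-\nabla u(x))\le u(x)-\tfrac12\|\nabla u(x)\|^2\quad\text{for all }x.\tag{2.1}$$

*In this case $u^-:=\Lambda\psi_K$ is the least function in $\mathcal C(K)$ that fits the answers.*

**Proof.** Let $y=x-\nabla u(x)$. For any $s$, $z$ and $x'$,

$$u(x')\ge u(x'+z_s-z)-\sigma_K(z_s-z)\ge a_s-\sigma_K(z_s-z)-\tfrac12\|x'-z\|^2.$$

Since $\nabla u$ is 1-Lipschitz, we also have

$$u(x')\le u(x)-\tfrac12\|\nabla u(x)\|^2+\tfrac12\|x'-y\|^2.$$

Taking $x'=(y+z)/2$ gives (2.1), and (2.1) gives $u^-\le u$. By Lemma 2.1(ii), $u^-\ge P_s$. So $u^-$ lies between two functions with value $b_s$ and gradient $v_s$ at $x_s$, and it fits the answers. ∎

The *mirror data* are obtained by negating $\varphi$, $K$ and all the answers. Lemma 2.2 applied to them gives the greatest fitting function $u^+\in\mathcal C(K)$.

The next lemma describes the paraboloid of an answer taken from $u^-$. It arises by translating and averaging the earlier paraboloids.

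**Lemma 2.3** *Fix $x$, and let $b=u^-(x)$, $v=\nabla u^-(x)$ and $y=x-v$. Put*

$$w_s=\Pi_K\big((z_s-y)/2\big),\qquad d_s=z_s-y-2w_s.$$

*There are weights $\theta_s\ge0$ with sum 1 such that $z=x+v$ and $a=b+\frac12\|v\|^2$ satisfy*

$$z=\sum_s\theta_s(z_s-d_s),\qquad a=\sum_s\theta_s\Big(a_s-\sigma_K(d_s)-\tfrac14\|z_s-d_s-z\|^2\Big).\tag{2.2}$$

**Proof.** The vector $d_s$ is normal to $K$ at $w_s$, so $w_s\in\partial\sigma_K(d_s)$. Hence $z_s-d_s=y+2w_s$ is the unique maximizer of the strictly concave function

$$\zeta\mapsto a_s-\sigma_K(z_s-\zeta)-\tfrac14\|y-\zeta\|^2 .$$

The maximum value is $a_s-\sigma_K(d_s)-\|w_s\|^2$. By Lemma 2.1(iii), $v=\sum\theta_sw_s$ for weights supported on the indices at which this value equals $S\psi_K(y)$.

The first identity now follows from $z=y+2v$. For the second, use

$$a=S\psi_K(y)+\|v\|^2,\qquad \sum\theta_s\|w_s\|^2-\|v\|^2=\sum\theta_s\|w_s-v\|^2,$$

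together with $z_s-d_s-z=2(w_s-v)$. ∎

## 3 Smoothing with memory

Let $\varphi$ be 1-Lipschitz. We first treat queries in a single ball, at the scale where the curvature is 1. We then glue rescaled copies of this local procedure.

Let $U$ be uniform on $B$, and set $\bar\varphi(x)=\mathbb E\varphi(x+U)$. This function is $C^1$ and 1-Lipschitz. It satisfies $|\bar\varphi-\varphi|\le1$ and $\nabla\bar\varphi(x)=\mathbb E\nabla\varphi(x+U)$. It appears only in the analysis.

Each answer is stored with a *witness*, which is the law of a finitely supported random vector $Z_s$ with mean $z_s$. We call the witness *valid* if

$$a_s\le\mathbb E\bar\varphi(Z_s)-\tfrac14\operatorname{Var}Z_s+5.\tag{3.1}$$

A second witness is stored for the mirror data. Every witness that is not defined in Step 3 below is a constant vector.

**Algorithm 3.1** Let $0<\varepsilon\le1/32$ and $R\ge4/\varepsilon$. All queries lie in $RB$. Draw $U$ and set $Q=\{\nabla\varphi(U)\}$. Answer the first query with $(\varphi(x_1),\nabla\varphi(U))$. For each later query $x$, obtain $\varphi(x)$ and proceed as follows.

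1. Set $K=Q+\varepsilon B$, and compute $u^-(x)$ and $u^+(x)$.
   - If $u^-(x)\le\varphi(x)\le u^+(x)$, take a convex combination of $u^-$ and $u^+$ that equals $\varphi(x)$ at $x$. Return its value and gradient at $x$.
   - If $u^-(x)>\varphi(x)$, go to Step 2.
   - If $u^+(x)<\varphi(x)$, carry out Steps 2 and 3 for the mirror data, with $-Q$ in place of $Q$.

2. *(Test.)* Compute $\theta_s$ and $d_s$ as in Lemma 2.3. If $\sum\theta_s\|d_s\|=0$, go to Step 3. Otherwise perform up to $N$ independent trials of the following kind.
   - Draw $s$ with probability proportional to $\theta_s\|d_s\|$. Then draw, independently, a sample $Z$ of $Z_s$, a uniform $\tau\in[0,1]$ and a uniform $U\in B$.
   - If $\|Z-z_s\|\le R$, obtain $\gamma=\nabla\varphi(Z-\tau d_s+U)$. If moreover $\gamma^Td_s>\sigma_Q(d_s)+\frac\varepsilon2\|d_s\|$, replace $Q$ by $\operatorname{co}(Q\cup\{\gamma\})$ and return to Step 1.

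   If no trial changes $Q$, go to Step 3.

3. Return $(u^-(x),\nabla u^-(x))$. Its witness is $Z_I-d_I$, where the index $I$ is drawn independently with law $\theta$.

The sample size $N$ is specified in Algorithm 3.2. The sampled points have densities, so the required gradients exist almost surely.

An affine function fits the first answer, $K$ only grows, and each new answer comes from a fitting function in $\mathcal C(K)$. Hence Lemma 2.2 applies at all times.

We have $\|z_s\|\le R+2$ and $\|z_s-d_s\|=\|y+2w_s\|\le R+6$. So every sampled point has norm at most $2R+7\le3R$, and therefore

$$Q\subseteq\partial_{3R}\varphi(0).\tag{3.2}$$

We say that a test *errs* if it proceeds to Step 3 although the following inequality is false:

$$\sum_s\theta_s\,\mathbb E\big[\bar\varphi(Z_s)-\bar\varphi(Z_s-d_s)\big]\le\sum_s\theta_s\sigma_K(d_s).\tag{3.3}$$

**Lemma 3.1** *As long as no test has erred, all witnesses are valid and*

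$$a_s\le\varphi(z_s)+7,\qquad |b_s-\varphi(x_s)|\le9,\qquad \operatorname{Var}Z_s\le64.\tag{3.4}$$

*Conditionally on any such history, the next test errs with probability at most $e^{-\varepsilon N/8}$.*

**Proof.** By symmetry it suffices to treat the witnesses of the original data. We prove their validity by induction. Consider a new answer $(b,v)$ at $x$, with associated $z$ and $a$.

If $b\le\varphi(x)$, the witness is constant. It is valid because $a\le\varphi(x)+2\le\bar\varphi(z)+5$.

If $b>\varphi(x)$, the answer comes from Step 3. By (2.2), its witness $Z=Z_I-d_I$ has mean $z$, and

$$\operatorname{Var}Z=\sum_s\theta_s\big(\operatorname{Var}Z_s+\|z_s-d_s-z\|^2\big).$$

Using (2.2), the induction hypothesis and (3.3), in that order, we get

$$a\le\sum_s\theta_s\big(\mathbb E\bar\varphi(Z_s)-\sigma_K(d_s)\big)-\tfrac14\operatorname{Var}Z+5\le\mathbb E\bar\varphi(Z)-\tfrac14\operatorname{Var}Z+5.$$

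Thus (3.1) is inherited with no loss in the constant.

Let $\nu=(\operatorname{Var}Z_s)^{1/2}$. Validity implies

$$a_s\le\bar\varphi(z_s)+\nu-\nu^2/4+5\le\bar\varphi(z_s)+6.$$

Hence $b_s\le a_s\le\varphi(z_s)+7\le\varphi(x_s)+9$. The mirror data give $b_s\ge\varphi(x_s)-9$. If $\nu>0$, then $a_s\ge b_s>\varphi(x_s)\ge\bar\varphi(z_s)-3$. This gives $\nu^2/4-\nu<8$, so $\nu<8$, which completes (3.4).

Finally, suppose that (3.3) is false in the next test. For one trial, put

$$X=\frac{\nabla\varphi(Z-\tau d_s+U)^Td_s-\sigma_Q(d_s)}{\|d_s\|},$$

whether or not the oracle is called. Integrating in $\tau$ and $U$ and using $\sigma_K=\sigma_Q+\varepsilon\|\cdot\|$, we see that the failure of (3.3) means $\mathbb EX>\varepsilon$. Since $X\le2$, it follows that $\Pr(X>\varepsilon/2)\ge\varepsilon/4$. By Chebyshev's inequality,

$$\Pr(\|Z-z_s\|>R)\le64/R^2\le\varepsilon/8.$$

So each trial changes $Q$ with probability at least $\varepsilon/8$. ∎

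**Lemma 3.2** *Suppose that $m$ answers have been given and no test has erred. Then the next query causes at most $Cm^2R\varepsilon^{-6}$ tests.*

**Proof.** As $Q$ grows, $u^-(x)$ decreases and $u^+(x)$ increases. The tests for $x$ are therefore either all for the original data or all for the mirror data. Assume the former, and suppose that at least $\ell+1$ tests occur.

At test $k$, let $Q_k$ be the current polytope and let $J_k$ be the function minimized in the definition of $u^-(x)$. Denote its minimizer by $y_k$ and its minimum by $\beta_k$. Since $J_{k+1}\le J_k$, strong convexity gives

$$\beta_k\ge J_{k+1}(y_k)\ge\beta_{k+1}+\tfrac14\|y_{k+1}-y_k\|^2.$$

The function $u^-$ is 2-Lipschitz and fits the answers, so $\beta_1\le\varphi(x)+9+6R$ by (3.4). Also $\beta_{\ell+1}>\varphi(x)$. Hence

$$\sum_{k\le\ell}\|y_{k+1}-y_k\|^2\le28R.\tag{3.5}$$

Suppose test $k$ adds $\gamma$ through the index $s$. Put

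$$\xi=(z_s-y_k)/2,\qquad \xi'=\Pi_{Q_k}\xi,\qquad D=\|\xi-\xi'\|.$$

Since $d_s\ne0$, we have $D>\varepsilon$, and $d_s$ is a positive multiple of $\xi-\xi'$. The acceptance rule thus gives $(\gamma-\xi')^T(\xi-\xi')>\varepsilon D/2$. With $\vartheta=\varepsilon^2/8$,

$$\|\xi-\xi'-\vartheta(\gamma-\xi')\|^2\le D^2-\vartheta\varepsilon D+4\vartheta^2\le D^2-\vartheta\varepsilon D/2\le(D-\kappa)^2,$$

where $\kappa=\varepsilon^3/32$. So adding $\gamma$ brings the polytope closer to $\xi$ by at least $\kappa$.

Now let $\Psi_k=\sum_s\operatorname{dist}((z_s-y_k)/2,Q_k)$. Then $0\le\Psi_k\le m(R+3)$ and

$$\Psi_{k+1}\le\Psi_k-\kappa+\tfrac m2\|y_{k+1}-y_k\|.$$

Summing over $k$ and applying (3.5) with the Cauchy–Schwarz inequality gives $\ell\kappa\le m(R+3)+m\sqrt{7\ell R}$. Hence $\ell\le Cm^2R/\kappa^2$. ∎

**Lemma 3.3** *Let $K^*=\partial_{3R}\varphi(0)+\varepsilon B$. If no test has erred, then some $u\in\mathcal C(K^*)$ fits the answers given so far and satisfies $|u-\varphi|\le17$ on all of $RB$.*

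**Proof.** Define

$$\varphi^\circ(z)=\max_{\|\zeta\|\le3R}\{\varphi(\zeta)-\sigma_{K^*}(\zeta-z)\}.$$

This function is $K^*$-Lipschitz. It equals $\varphi$ on $3RB$ by Lebourg's mean value theorem [6, Theorem 2.3.7]. Put

$$\psi=\max\{\psi_{K^*},\ \varphi^\circ-17\},\qquad u=\Lambda\psi.$$

By (3.4), $\psi_{K^*}\le\varphi^\circ+7$. Lemma 2.1 then gives $u\in\mathcal C(K^*)$, $u\ge P_s$ and $\varphi^\circ-17\le u\le\varphi^\circ+11$.

It remains to show $u(x_s)\le b_s$. Let $y=x_s-v_s$. By (3.2), some function in $\mathcal C(K^*)$ fits the answers, so (2.1) gives $S\psi_{K^*}(y)\le b_s-\frac12\|v_s\|^2$. Moreover, by Lemma 2.1(ii) and (3.4),

$$S\varphi^\circ(y)-17\le\varphi(y)-13\le\varphi(x_s)-11\le b_s-2\le b_s-\tfrac12\|v_s\|^2.$$

Since $S$ commutes with maxima, $u(x_s)\le S\psi(y)+\frac12\|v_s\|^2\le b_s$. ∎

We now pass to arbitrary queries. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$.

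**Algorithm 3.2** Let $\delta,\varepsilon,\alpha\in(0,1)$. Put $\varepsilon_0=\varepsilon/C_0$, where $C_0\ge32$ is a sufficiently large absolute constant, and set

$$r=\delta/8,\qquad k_j=2+\lceil2\log_2j\rceil,\qquad h_j=\varepsilon_0r/k_j.$$

Maintain a list of centres $o_1,o_2,\dots$ with weights $\omega_j(x)=\chi(\|x-o_j\|/r)^{k_j}$. Centre $j$ runs its own copy of Algorithm 3.1 for the function $\xi\mapsto\varphi(o_j+h_j\xi)/h_j$, with parameters $\varepsilon_0$ and $R_j=2r/h_j$. The $\ell$-th test, counted over all copies, uses

$$N=\lceil(8/\varepsilon_0)\ln(2\ell^2/\alpha)\rceil.$$

For the query $x_t$, proceed as follows.

1. If no centre lies at distance less than $r$ from $x_t$, append $x_t$ to the list. Let $j(t)$ be the first index with $\|x_t-o_j\|<r$.
2. Send $(x_t-o_j)/h_j$ to every copy $j\le j(t)$ with $\|x_t-o_j\|<2r$. Multiply the returned value by $h_j$. Regard the resulting pair as the value and gradient at $x_t$ of a function $u_j$.
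3. Using the product rule, return the value and gradient at $x_t$ of

$$\sum_{j\le j(t)}u_j\,\omega_j\prod_{i<j}(1-\omega_i).\tag{3.6}$$

The copies not consulted in Step 2 contribute nothing to (3.6), because $\omega_j$ and $\nabla\omega_j$ vanish at $x_t$.

**Theorem 3.1** *Let $\varphi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz and let $\delta,\varepsilon,\alpha\in(0,1)$. Let each query to Algorithm 3.2 depend in any way on $\varphi$ and on the preceding history. With probability at least $1-\alpha$, the following statements hold simultaneously for all $t$.*

*(i) The first $t$ answers are fitted by a $(\delta,\varepsilon,M_t)$-smoothing of $\varphi$, where*

$$M_t=\frac{C\log(2t)}{\varepsilon\delta}.$$

*(ii) The $t$-th answer uses at most $Cm_t^3\varepsilon^{-8}\log^2\big(2t/(\varepsilon\alpha)\big)$ oracle calls, all within distance $\delta$ of $x_t$. Here $m_t\le t$ is the number of indices $s\le t$ with $\|x_s-x_t\|\le\delta$.*

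**Proof.** By Lemma 3.1, the first error occurs at test $\ell$ with probability at most $\alpha/(2\ell^2)$. So with probability at least $1-\alpha$ no test ever errs. We work on this event.

*Construction of the smoothing.* Suppose there are $J\le t$ centres after $t$ queries. Rescaling Lemma 3.3 gives functions $u_1,\dots,u_J$ that fit the answers of the respective copies. The gradient of $u_j$ is $h_j^{-1}$-Lipschitz. For $\|x-o_j\|\le2r$,

$$|u_j(x)-\varphi(x)|\le17h_j,\qquad \nabla u_j(x)\in\partial_\delta\varphi(x)+\varepsilon_0B,\tag{3.7}$$

where we used $\partial_{6r}\varphi(o_j)\subseteq\partial_\delta\varphi(x)$.

With $h=h_{J+1}$, let $u_{J+1}(x)=h\,\Lambda[\varphi(h\,\cdot)/h](x/h)$. By Lemma 2.1, it has an $h^{-1}$-Lipschitz gradient and satisfies (3.7) everywhere. Define

$$\Phi_{J+1}=u_{J+1},\qquad \Phi_j=\omega_ju_j+(1-\omega_j)\Phi_{j+1},\qquad F=\Phi_1.$$

Near a query $x_s$ we have $\omega_{j(s)}\equiv1$, so $F$ coincides there with the corresponding sum (3.6). Thus $F$ fits the answers.

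*Values.* Since $h_j$ is nonincreasing, backward induction gives $|\Phi_j-\varphi|\le17h_j$ everywhere. In particular $|F-\varphi|\le\varepsilon\delta$, and $|u_j-\Phi_{j+1}|\le34h_j$ on the support of $\omega_j$.

*Gradients.* For $\zeta\in[0,1]$ and $k\ge2$ we have $\zeta^{k-2}\le4\zeta^k+2^{2-k}$, as one sees by comparing $\zeta$ with $\frac12$. Also $2^{2-k_j}\le j^{-2}$. The gradient and Hessian of $\chi(\|\cdot\|)$ are bounded in operator norm independently of $n$. Therefore

$$\|\nabla\omega_j\|\le C\frac{k_j}{r}(\omega_j+j^{-2}),\qquad \|\nabla^2\omega_j\|\le C\frac{k_j^2}{r^2}(\omega_j+j^{-2}).\tag{3.8}$$

Fix $i$, and write $\pi_j=\prod_{i\le l<j}(1-\omega_l)$ for $j\ge i$. Then

$$\sum_{j=i}^J\pi_j\omega_j+\pi_{J+1}=1,\qquad \sum_{j=i}^J\pi_j(\omega_j+j^{-2})\le3.\tag{3.9}$$

Unrolling the recursion gives

$$\nabla\Phi_i=\sum_{j=i}^J\pi_j\omega_j\nabla u_j+\pi_{J+1}\nabla u_{J+1}+\sum_{j=i}^J\pi_j(u_j-\Phi_{j+1})\nabla\omega_j.$$

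The first two terms form a convex combination of points of $\partial_\delta\varphi(x)+\varepsilon_0B$. Since $h_jk_j/r=\varepsilon_0$, the last sum has norm at most $C\varepsilon_0$ by (3.8) and (3.9). This constant does not depend on $C_0$. For $C_0$ large, we conclude that $\nabla\Phi_i(x)\in\partial_\delta\varphi(x)+\varepsilon B$ for all $i$ and $x$. In particular $\|\nabla\Phi_i\|\le2$.

*Curvature.* All the gradients involved are locally Lipschitz. Almost everywhere,

$$\|\nabla^2\Phi_j\|\le\frac{\omega_j}{h_j}+(1-\omega_j)\|\nabla^2\Phi_{j+1}\|+8\|\nabla\omega_j\|+34h_j\|\nabla^2\omega_j\|.$$

Unrolling this inequality and using (3.8) and (3.9) gives

$$\|\nabla^2F\|\le\frac1{h_{J+1}}+\frac{Ck_J}{r}\le\frac{C\log(2t)}{\varepsilon\delta}.$$

This proves (i).

*Cost.* Every centre is a query, so $x_t$ is sent to at most $m_t$ copies. Each of them has received only queries within $4r$ of $x_t$, hence at most $m_t$ queries. Since $R_j\le C\log(2t)/\varepsilon$, Lemma 3.2 bounds the number of tests for $x_t$ by $Cm_t^3\varepsilon^{-7}\log(2t)$. The total number of tests so far is therefore polynomial in $t/\varepsilon$, and $N\le C\varepsilon^{-1}\log(2t/(\varepsilon\alpha))$. Finally, copy $j$ calls the oracle only within $6r$ of $o_j$, hence within $\delta$ of $x_t$. This proves (ii). ∎

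**Theorem 3.2** *Let $\varphi$ be 1-Lipschitz and let $\eta>0$. There is a deterministic smoother with memory whose only oracle call for the query $x_t$ is the value $\varphi(x_t)$, and which has the following property. For every $t$, its first $t$ answers are fitted by a 1-Lipschitz function $F$ such that $|F-\varphi|\le\eta$ and $\nabla F$ is $(17/\eta)$-Lipschitz.*

**Proof.** By scaling we may take $\eta=17$. Run Algorithm 3.1 with $K=B$ fixed, first answer $(\varphi(x_1),0)$, unrestricted queries and no trials. Inequality (3.3) always holds, because $\bar\varphi$ is 1-Lipschitz. The proof of (3.4) is therefore unchanged. The proof of Lemma 3.3 then applies with $K^*=B$ and $\varphi^\circ=\varphi$. ∎

**Corollary 3.1** *Let $\varphi_0,\dots,\varphi_q$ be 1-Lipschitz and let $\delta,\varepsilon,\alpha\in(0,1)$. Consider a deterministic method that uses only values and gradients of $q+1$ functions. Suppose there are $A,a\ge1$ such that, for every $M\ge1$, the method stops within $AM^a$ evaluations on any $(\delta,\varepsilon,M)$-smoothings of the $\varphi_i$.*

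*Run the method on $q+1$ copies of Algorithm 3.2, each with failure probability $\alpha/(q+1)$. With probability at least $1-\alpha$, it stops within*

$$t^*=C_aA(\varepsilon\delta)^{-a}\log^a\big(2A/(\varepsilon\delta)\big)$$

*evaluations, where $C_a$ depends only on $a$. Its whole run coincides with its run on some $(\delta,\varepsilon,M_{t^*})$-smoothings of the $\varphi_i$. The number of oracle calls is bounded by a polynomial in $t^*$, $q$, $1/\varepsilon$ and $\log(1/\alpha)$ that does not depend on $n$.*

**Proof.** Work on the event that Theorem 3.1 holds for all copies. Suppose the method makes $t$ evaluations. Being deterministic, it makes the same $t$ evaluations on the smoothings that fit the answers. Hence $t\le AM_t^a$, which forces $t\le t^*$. Now apply Theorem 3.1 at the stopping time. ∎

**Remark 3.1** The curvature bounds cannot be improved by much. Suppose $|F(x)-|x_1||\le\eta$ for all $x$ and $\nabla F$ is $M$-Lipschitz. The second difference of $F$ at $0$ with step $4\eta$ in the first coordinate is at least $4\eta$ and at most $16M\eta^2$. Hence $M\ge1/(4\eta)$. So Theorem 3.2 is optimal up to a constant, and Theorem 3.1(i) is optimal up to a factor $O(\log(2t))$.

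Theorem 3.1 has no deterministic version. Combined with gradient descent, such a version would find Goldstein stationary points deterministically at dimension-free cost, contradicting the lower bound in [13]. There is no conflict with [16], where the smoothed function is not allowed to depend on the queries.

## 4 Applications

### 4.1 A smoothing augmented Lagrangian method for general problems

Given smooth functions $F_0,\dots,F_q$, a multiplier estimate $\bar\lambda$ and a penalty parameter $c\ge1$, put

$$\mu_i(x)=\max\{0,\bar\lambda_i+cF_i(x)\}\ \ (i\le p),\qquad \mu_i(x)=\bar\lambda_i+cF_i(x)\ \ (i>p).$$

Up to an additive constant, the augmented Lagrangian used in [23] and its gradient are

$$W=F_0+\frac{\|\mu\|^2}{2c},\qquad \nabla W=\nabla F_0+\sum_{i=1}^q\mu_i\nabla F_i.$$

**Algorithm 4.1** Choose a point $x^0$ and a vector $\bar\lambda^1$ in a fixed bounded box contained in $\mathbb R^p_+\times\mathbb R^{q-p}$. Choose $\delta_k,\varepsilon_k\in(0,1)$ tending to 0, and $c_k\ge1$ tending to $\infty$. Stage $k$ consists of three steps.

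1. For each $\varphi_i$, start a new copy of Algorithm 3.2 with parameters $\delta_k$, $\varepsilon_k$ and $2^{-k}\alpha/(q+1)$. Use its answers as the values and gradients of $F_i$.
2. Starting from $x^{k-1}$, apply gradient descent to $W$ with $\bar\lambda=\bar\lambda^k$ and $c=c_k$. Take the largest step $s\in\{1,\frac12,\frac14,\dots\}$ that decreases $W$ by at least $\frac s2\|\nabla W\|^2$. Stop at the first iterate $x^k$ with $\|\nabla W(x^k)\|\le\varepsilon_k$.
3. Set $\lambda^k=\mu(x^k)$, and let $\bar\lambda^{k+1}$ be its projection onto the box.

Write $v_i^k$ for the gradient returned for $\varphi_i$ at $x^k$ in stage $k$. The *extended weak no nonzero abnormal multiplier constraint qualification* (EWNNAMCQ) of [23] holds at an accumulation point $x^*$ if the following is true. Whenever $x^k\to x^*$ and $v_i^k\to v_i$ along a subsequence, the only solution of

$$\sum_{i=1}^q\lambda_iv_i=0,\qquad \sum_{i=1}^q\lambda_i\varphi_i(x^*)\ge0,\qquad \lambda_1,\dots,\lambda_p\ge0\tag{4.1}$$

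is $\lambda=0$. A feasible point $x^*$ is *stationary* if $0\in\partial\varphi_0(x^*)+\sum\lambda_i\partial\varphi_i(x^*)$ for some $\lambda$ with $\lambda_i\ge0$ and $\lambda_i\varphi_i(x^*)=0$ for $i\le p$.

**Theorem 4.1** *Suppose that all $\varphi_i$ are 1-Lipschitz and that $\varphi_0$ is bounded below. With probability at least $1-\alpha$, the following statements hold.*

*(i) Every stage ends. The number of oracle calls in stage $k$ is bounded by a polynomial that does not depend on $n$. Its variables are $k$, $q$, $c_k$, $1/\delta_k$, $1/\varepsilon_k$, $\log(1/\alpha)$, $\|\bar\lambda^k\|$, the gap $\varphi_0(x^{k-1})-\inf\varphi_0$ and the constraint violation at $x^{k-1}$.*

*(ii) The run coincides with a run on gradient consistent sequences of smoothing functions.*

*(iii) Every accumulation point of $\{x^k\}$ at which the EWNNAMCQ holds is stationary for (P).*

**Proof.** Consider a stage run on arbitrary $(\delta,\varepsilon,M)$-smoothings with $M\ge1$. Let $\Delta$ be the initial value of $W-\inf\varphi_0+1$. Since $|F_i-\varphi_i|\le1$, this number is polynomially bounded in the listed quantities.

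At all iterates we have $\|\mu\|\le\sqrt{2c\Delta}$, and hence

$$\|\nabla W\|\le\Gamma:=2+2\sqrt{2qc\Delta}.$$

The map $\mu$ is $2c\sqrt q$-Lipschitz. So on the ball of radius $\Gamma$ about an iterate, $\nabla W$ has Lipschitz constant

$$H=M\big(1+\sqrt{2qc\Delta}+2cq\Gamma\big)+4cq.$$

Each iteration therefore makes at most $2+\log_2H$ evaluations and decreases $W$ by at least $\varepsilon^2/(4H)$. The total decrease is at most $\Delta$. Thus the stage ends within $AM^2$ evaluations, with $A$ polynomially bounded. Corollary 3.1 and a union bound over the stages give (i) and (ii).

For (iii) we use the usual normalization argument, as in [23]. Pass to a subsequence along which $x^k\to x^*$ and $v_i^k\to v_i\in\partial\varphi_i(x^*)$. The stopping rule gives

$$v_0^k+\sum_i\lambda_i^kv_i^k\to0.\tag{4.2}$$

Recall that $c_k\to\infty$ and that $\bar\lambda^k$ is bounded. If $i\le p$ and $\varphi_i(x^*)<0$, then $\lambda_i^k=0$ for large $k$. If constraint $i$ is violated at $x^*$, then $|\lambda_i^k|\to\infty$, and $\lambda_i^k$ eventually has the sign of $\varphi_i(x^*)$.

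If $\lambda^k$ were unbounded, a limit of $\lambda^k/\|\lambda^k\|$ along a subsequence with $\|\lambda^k\|\to\infty$ would therefore be a nonzero solution of (4.1). So $\lambda^k$ is bounded, and no constraint is violated at $x^*$. Taking a further limit in (4.2) proves stationarity. ∎

We let $c_k\to\infty$ and make no claim about bounded penalty parameters. If the constraint qualification holds uniformly, a single stage suffices for any prescribed accuracy.

**Corollary 4.1** *In the setting of Theorem 4.1, let $\delta,\varrho\in(0,1)$. Suppose that*

$$\Big\|\sum_{i=1}^q\lambda_iv_i\Big\|\ge\varrho\|\lambda\|_1$$

*for all $x$, all $v_i\in\partial_\delta\varphi_i(x)$, and all $\lambda\in\mathbb R^p_+\times\mathbb R^{q-p}$ with $\lambda_i\varphi_i(x)\ge-\delta|\lambda_i|$ for every $i$. Run one stage from any starting point, with $\bar\lambda=0$, $c=1/(\varrho\delta)$ and $\varepsilon\le\varrho/2$.*

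*With probability at least $1-\alpha$, the stage ends within the dimension-free bound of Theorem 4.1(i). Its output $(x,\lambda)$ satisfies*

$$\|\lambda\|_1\le\frac4\varrho,\qquad \operatorname{dist}\Big(0,\ \partial_\delta\varphi_0(x)+\sum_i\lambda_i\partial_\delta\varphi_i(x)\Big)\le\frac{6\varepsilon}{\varrho}.$$

*Each constraint is violated by at most $5\delta$, and $\lambda_i=0$ whenever $i\le p$ and $\varphi_i(x)<-\delta$.*

**Proof.** We have $\lambda_iF_i(x)\ge0$ and $|F_i-\varphi_i|\le\delta$. This gives the last assertion and shows that the hypothesis applies to $\lambda$. Hence

$$(\varrho-\varepsilon)\|\lambda\|_1\le\Big\|\sum_i\lambda_i\nabla F_i(x)\Big\|\le\varepsilon+\|\nabla F_0(x)\|\le2,$$

so $\|\lambda\|_1\le4/\varrho$. The violation of constraint $i$ is at most $|\lambda_i|/c+\delta\le5\delta$. Replacing each gradient in $\nabla W(x)$ by a nearest point of the corresponding Goldstein subdifferential bounds the distance by $\varepsilon(2+\|\lambda\|_1)\le6\varepsilon/\varrho$. ∎

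### 4.2 The bilevel program

Consider a bilevel program with lower level value function $V(x)=\min\{f(x,y):y\in Y(x)\}$. Its value function reformulation contains the constraint $f(x,y)-V(x)\le0$. For smooth $f$ and fixed compact $Y$, the entropy function

$$\gamma_\rho(x)=-\rho^{-1}\ln\int_Ye^{-\rho f(x,y)}\,dy$$

is gradient consistent [20], and it is the smoothing used in [23]. Extensions to some nonsmooth $f$ are given in [1]. The property can fail when $Y$ depends on $x$.

**Example 4.1** Let $f(x,y)=y(2-y)$ and $Y(x)=[\,|x|,2\,]$ for $|x|<1$. Then $V\equiv0$. However,

$$\gamma_\rho'(1/\rho)=\frac{e^{-2+1/\rho}}{\rho\int_{1/\rho}^2e^{-\rho y(2-y)}\,dy}\longrightarrow\frac{e^{-2}}{(e^{-2}+1)/2}\ne0.$$

Theorem 3.1 does not depend on the structure of the lower level. It needs a known global Lipschitz constant for $V$, and a solver that returns $V(x)$ together with $\nabla V(x)$ where the latter exists. It then supplies gradient consistent smoothings of $V$ along the iterates of any deterministic method. The bound on the number of lower level solves involves the dimension of neither level.

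Theorem 4.1 applies to the reformulation when all its functions are globally Lipschitz and its objective is bounded below. The generalized Mangasarian–Fromovitz condition always fails for this reformulation [24], so one must rely on the weak condition in Theorem 4.1(iii). As in [23], that condition has to be checked along the iterates. We do not claim that it holds automatically.
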